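# A short proof of Bayesian consistency for a subdiffusion equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kow and Wang proved a polynomial posterior contraction rate for the potential in a subdiffusion equation observed at random points. Their setting is dimension two or three, with positive initial and boundary data, a sufficiently large source, and a rescaled Gaussian prior whose reproducing kernel Hilbert space contains the true parameter. We give a short, self-contained proof with the same rate and the same exponential bound. Integrating the equation in time shows that two time averages of the solution determine the potential. These averages form the mean of an observable random vector of finite variance, so Chebyshev's inequality and a majority vote supply the required tests. No general contraction theorem, entropy bound or higher regularity estimate is used. The proof covers every fractional order in $(0,1)$ and needs no time regularity of the source.

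*2020 Mathematics Subject Classification.* 35R11, 35R30, 62G05.

*Key words and phrases.* Subdiffusion, inverse problem, Gaussian priors, contraction rate, median of means.

## 1. Introduction

This paper concerns the Bayesian recovery of a potential in a time-fractional diffusion equation from noisy point values of one solution. Kow and Wang [KW25, Theorem 2.6] showed that, under the assumptions recalled in Section 2, the posterior contracts to the true potential at a polynomial rate. They prove additional regularity of the solution in time and space, and deduce a uniform bound and a stability estimate with exponent $1/3$. They then apply the general contraction theorem of Giordano and Nickl [GN20, Theorem 14]. Our purpose is to prove their result without either the regularity theory or the general theorem.

### 1.1. Mathematical setup

Let $d\in\{2,3\}$ and let $\mathcal O\subset\mathbb R^d$ be a bounded smooth domain. Fix $T>0$, $0<\theta<1$ and $M_0>1$, and put $\mathcal O_T=(0,T)\times\mathcal O$. For a potential $f=f(x)$ with $0\le f\le M_0$, let $u_f$ solve the initial-boundary value problem (IBVP)

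$$
\begin{cases}
\partial_t^\theta(u-u_0)-\Delta u+fu=h&\text{in }\mathcal O_T,\\
u=g&\text{on }(0,T)\times\partial\mathcal O,\\
u(0,\cdot)=u_0&\text{in }\mathcal O.
\end{cases}\tag{1.1}
$$

The functions $h,g,u_0$ are known, and $f$ is to be found from $N$ noisy values of $u_f$.

Since $f$ does not depend on time, integration in $t$ turns (1.1) into an elliptic identity between two time averages of $u_f$. We measure these averages in a Sobolev norm of order $-2$. Point masses have bounded norm there, so estimating the averages is just estimating the mean of a random vector of finite variance. The elliptic identity then controls the error in $f$, multiplied by a positive weight, at order $-4$. The prior controls it at order $2$. Interpolating to order $0$ gives exactly the exponent $1/3$.

### 1.2. Notations

We write $\lesssim$ for an inequality up to a constant depending only on the fixed data of the model and the prior. Constants $C_M$ may also depend on $M$. The inner product of $L^2(\mathcal O)$ is $\langle\cdot,\cdot\rangle$.

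Let $A=-\Delta$ with Dirichlet boundary conditions, and let $(\lambda_j,e_j)$ be its orthonormal eigensystem. By Weyl's law, $\lambda_j\gtrsim j^{2/d}$. For $s\in\mathbb R$, let $\dot H^s$ be the Hilbert space with norm

$$
\|\varphi\|_s^2=\sum_j\lambda_j^s\langle\varphi,e_j\rangle^2 .
$$

Then $\dot H^0=L^2(\mathcal O)$, $\dot H^2=H^2(\mathcal O)\cap H^1_0(\mathcal O)$ with equivalent norms, and $\dot H^{-2}$ is the dual of $\dot H^2$. As usual, $H_0^\alpha(\mathcal O)$ is the closure of $C_c^\infty(\mathcal O)$ in $H^\alpha(\mathcal O)$.

Because $d\le3$, the space $H^2(\mathcal O)$ embeds in $C^{1/2}(\overline{\mathcal O})$ and in $W^{1,4}(\mathcal O)$. Hence the point mass $\mathrm{ev}_x:\varphi\mapsto\varphi(x)$ is a bounded continuous function of $x$ with values in $\dot H^{-2}$. The same embeddings give

$$
\|\zeta\varphi\|_2\lesssim\|\zeta\|_{H^2}\|\varphi\|_2,\qquad
\|\zeta\varphi\|_{-2}\lesssim\|\zeta\|_{H^2}\|\varphi\|_{-2},\tag{1.2}
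$$

the first by the product rule and the second by duality. If $\Psi,\Psi',\Psi''$ are bounded and continuous, the chain rule gives

$$
\|\Psi\circ F\|_{H^2}\le C_\Psi\big(1+\|F\|_{H^2}^2\big).\tag{1.3}
$$

**Organization of the paper.** Section 2 states the model and the theorems. Section 3 solves the IBVP, and Section 4 proves one forward and one inverse estimate. The theorems are proved in Section 5, and Section 6 concludes.

## 2. Measurement model and theorems

### 2.1. Precise formulation of the IBVP

Let $*$ denote convolution in time over $(0,t)$. Put $j_\theta(t)=t^{\theta-1}/\Gamma(\theta)$ and $J^\theta v=j_\theta*v$. The operator $J^\theta$ is injective on $L^2(\mathcal O_T)$. Its range is $H_\theta(0,T;L^2(\mathcal O))$ and its inverse is $\partial_t^\theta$; see [KRY20, Chapter 2].

We assume that $g$ and $u_0$ are smooth up to the boundary and that, for some $c>0$,

$$
g\ge c,\qquad u_0\ge c,\qquad g(0,\cdot)=u_0\ \text{ and }\ \partial_tg(0,\cdot)=\Delta u_0\ \text{ on }\partial\mathcal O.\tag{2.1}
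$$

Let $w_g$ solve the ordinary heat equation with boundary value $g$ and initial value $u_0$. Classical theory gives $w_g\in C^{1,2}(\overline{\mathcal O_T})$ [Lun95, Theorem 5.1.15] and $w_g\ge c$. In particular, $w_g-u_0=J^\theta J^{1-\theta}\partial_tw_g$ lies in the range of $J^\theta$. The source is assumed to satisfy

$$
h\in L^2(\mathcal O_T),\qquad h\ge\partial_t^\theta(w_g-u_0)-\Delta w_g+M_0w_g\quad\text{a.e.}\tag{2.2}
$$

As in [KW25], a solution of (1.1) is a function $u$ with $u-u_0\in H_\theta(0,T;L^2(\mathcal O))$ such that, for almost every $t$, one has $u(t)-w_g(t)\in H_0^1(\mathcal O)$ and the equation holds in $H^{-1}(\mathcal O)$. Existence and uniqueness are proved in Section 3.

### 2.2. The statistical model

**Assumption 2.1** (link function). The function $\Phi:\mathbb R\to(0,M_0)$ is smooth, each of its derivatives is bounded, $\Phi(0)=1$ and $\Phi'>0$.

For $F\in\dot H^2$ put $\mathcal G(F)=u_{\Phi\circ F}$. For a fixed $\sigma>0$, we observe the pairs $(Y_i,Z_i)$, where

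$$
Y_i=\mathcal G(F)(Z_i)+\sigma W_i,\qquad i=1,\dots,N.\tag{2.3}
$$

The points $Z_i=(t_i,x_i)$ are uniform on $\mathcal O_T$, the $W_i$ are standard normal, and all are independent. We write $\mathbb P_F^N$ for the law of the data $(Y^{(N)},Z^{(N)})$ and $\mathbb E_F^N$ for its expectation.

The value $\mathcal G(F)(z)$ means the limit of the averages over the balls $B(z,1/j)$, or zero if there is no finite limit. This selects the continuous version whenever one exists, so (2.3) is the model of [KW25]. It is also jointly measurable in $(F,z)$, because $\mathcal G:\dot H^2\to L^2(\mathcal O_T)$ is continuous by (4.1) below.

Let $F_0$ be the true parameter and $f_0=\Phi\circ F_0$. In terms of the likelihood ratio $R_N(F)=\mathrm d\mathbb P_F^N/\mathrm d\mathbb P_{F_0}^N$, the posterior for a prior $\Pi_N$ is

$$
\Pi_N(B\mid Y^{(N)},Z^{(N)})=\frac{\int_BR_N\,\mathrm d\Pi_N}{\int R_N\,\mathrm d\Pi_N}.\tag{2.4}
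$$

### 2.3. Main results

**Assumption 2.2** (prior). The measure $\Pi'$ is a centered Gaussian Borel probability measure on $H^2(\mathcal O)$. Its reproducing kernel Hilbert space (RKHS) $\mathcal H$ embeds continuously in $H_0^\alpha(\mathcal O)$ for a given real $\alpha\ge2$.

A centered Gaussian measure is carried by the closure of its RKHS, so $\Pi'(\dot H^2)=1$. Set

$$
\delta_N=N^{-\frac{\alpha+1}{2\alpha+2+d}},\qquad n=N\delta_N^2=N^{\frac d{2\alpha+2+d}}.\tag{2.5}
$$

The rescaled prior $\Pi_N$ is the law of $n^{-1/2}F'=N^{-d/(4\alpha+4+2d)}F'$, where $F'\sim\Pi'$.

**Theorem 2.3.** *Let $d\in\{2,3\}$ and $0<\theta<1$. Suppose that (2.1), (2.2) and Assumptions 2.1 and 2.2 hold, and let $F_0\in\mathcal H$. For every $D>0$ there is $L>0$ such that, with $\mathbb P_{F_0}^N$-probability tending to one,*

$$
\Pi_N\Big(F:\|\Phi\circ F-f_0\|_{L^2(\mathcal O)}>L\delta_N^{1/3}\ \Big|\ Y^{(N)},Z^{(N)}\Big)\le e^{-DN\delta_N^2}.
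$$

*In particular, the left side is $O_{\mathbb P_{F_0}^N}(e^{-DN\delta_N^2})$.*

**Theorem 2.4.** *Under the same hypotheses, let $\overline F_N$ be the posterior mean of $F$. There is $C>0$ such that, with $\mathbb P_{F_0}^N$-probability tending to one,*

$$
\|\overline F_N-F_0\|_{L^2(\mathcal O)}+\|\Phi\circ\overline F_N-f_0\|_{L^2(\mathcal O)}\le C\delta_N^{1/3}.
$$

**Remark 2.5.** These results contain [KW25, Theorems 2.6 and 2.8], which additionally require $\theta>4/5$ and $h\in H_{\theta/2}(0,T;L^2(\mathcal O))$. The priors there are carried by $H^\beta(\mathcal O)$, with $\beta>1+d/2$ and $\alpha>\beta+d/2$. Such a prior is a Gaussian measure on $H^2(\mathcal O)$ with the same RKHS (see [vdVvZ08]), so it satisfies Assumption 2.2.

**Remark 2.6.** The condition $F_0\in\mathcal H$ is implicit in the statement of [KW25, Theorem 2.6]. It holds for the ground truth described in their Example 2.5, where the cut-off of the prior equals one on $\operatorname{supp}F_0$. It is also a hypothesis of their Lemma 5.1, on which their proof rests. It cannot simply be omitted: if $F_0\neq0$ and all prior draws vanish on $\operatorname{supp}F_0$, then so do all posterior draws, and consistency fails.

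### 2.4. Related results and remarks

We know of no earlier proof of the theorem other than that in [KW25]. The general theorem used there rests on Hellinger tests, metric entropy, its relation to small ball probabilities, and Gaussian isoperimetry; see [GN20, Nic23]. The same framework has been applied to the heat equation [Kek22] and to initial states in semilinear subdiffusion [LZJ26].

Our ingredients have the following sources.

- Combining tests with a lower bound for the denominator of (2.4) is the method of [Sch65, GGvdV00]. Rescaling the prior to confine the posterior to a ball comes from [MNP21].
- Tests built from estimators instead of covering numbers appear in [GN11, Ray13, AN19]. The majority vote is the median-of-means device [NY83, Min15]. The coordinatewise small ball bound is classical; compare [HJSD79].
- The regularity and positivity in Lemma 3.1 are known [GLY14, LY17], as is the use of subordination to obtain positivity; see [Baz18]. We include a proof, since one formula gives everything needed.
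- Forward estimates of order $-2$ are known for local equations [NvdGW20, Kek22]. Stability estimates that pass through weak norms are used for other equations in [KNR25, GS26].

What we add is the reduction to two time averages in $\dot H^{-2}$. In this norm the averages can be estimated using second moments alone, and they still determine $f$ with exponent $1/3$.

## 3. Well-posedness of the IBVP

Let $0\le f\le M_0$ and $A_f=A+f$, with domain $\dot H^2$. This operator is self-adjoint with compact inverse, and $A_f\ge\lambda_1$. The semigroup $e^{-sA_f}$ preserves nonnegativity, by the maximum principle for the ordinary heat equation.

We also use the one-sided stable laws [Fel71, Section XIII.6]: there are probability densities $p_s(t)=s^{-1/\theta}p_1(s^{-1/\theta}t)$ on $(0,\infty)$, for $s>0$, whose Laplace transforms are $e^{-sz^\theta}$.

**Lemma 3.1.** *Let $0\le f\le M_0$ and $q\in L^2(\mathcal O_T)$. The equation*

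$$
v+J^\theta A_fv=J^\theta q\tag{3.1}
$$

*has a unique solution $v\in L^2(0,T;\dot H^2)$. If $q\ge0$, then $v\ge0$. Uniformly in $f$,*

$$
\|v\|_{L^2(0,T;\dot H^2)}\lesssim\|q\|_{L^2(\mathcal O_T)},\qquad
\|v\|_{L^2(\mathcal O_T)}\lesssim\|q\|_{L^2(0,T;\dot H^{-2})}.\tag{3.2}
$$

*Proof.* Define

$$
v=\int_0^\infty p_s*\big(e^{-sA_f}q\big)\,\mathrm ds .
$$

The integrand has $L^2(\mathcal O_T)$-norm at most $e^{-s\lambda_1}\|q\|_{L^2(\mathcal O_T)}$, so the integral converges. It is nonnegative when $q$ is.

If $A_f\varphi=\lambda\varphi$, then $\langle v,\varphi\rangle=\kappa_\lambda*\langle q,\varphi\rangle$, where $\kappa_\lambda=\int_0^\infty e^{-s\lambda}p_s\,\mathrm ds$. This kernel is nonnegative and has integral $1/\lambda$. Young's inequality and Parseval's identity therefore give

$$
\|A_fv\|_{L^2(\mathcal O_T)}\le\|q\|_{L^2(\mathcal O_T)},\qquad
\|v\|_{L^2(\mathcal O_T)}\le\|A_f^{-1}q\|_{L^2(\mathcal O_T)}.
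$$

Now $A=(I-fA_f^{-1})A_f$ and $A_f^{-1}=(I-A_f^{-1}f)A^{-1}$, and both operators in parentheses have norm at most $1+M_0/\lambda_1$ on $L^2(\mathcal O)$. This proves (3.2).

The Laplace transforms of $\kappa_\lambda$ and $j_\theta$ are $(z^\theta+\lambda)^{-1}$ and $z^{-\theta}$. Hence

$$
\kappa_\lambda+\lambda\,j_\theta*\kappa_\lambda=j_\theta,
$$

which verifies (3.1) along each eigenfunction. Finally, each coefficient $y$ of the difference of two solutions satisfies $y+\lambda j_\theta*y=0$. Convolving with $\kappa_\lambda$ gives $j_\theta*y=0$, and so $y=0$. $\square$

Substitute $u=w_g+v$ in (1.1). The equation becomes $\partial_t^\theta v-\Delta v+fv=q_f$, where

$$
q_f=h-\partial_t^\theta(w_g-u_0)+\Delta w_g-fw_g .
$$

For any solution, $\Delta v\in L^2(\mathcal O_T)$, so $v\in L^2(0,T;\dot H^2)$. Thus the IBVP is equivalent to (3.1) with $q=q_f$. The functions $q_f$ are bounded in $L^2(\mathcal O_T)$, and they are nonnegative by (2.2). By Lemma 3.1, $u_f$ exists, is unique, and satisfies

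$$
u_f\ge c\ \text{ a.e.},\qquad\|u_f\|_{L^2(0,T;H^2(\mathcal O))}\lesssim1\qquad\text{for all }0\le f\le M_0.\tag{3.3}
$$

## 4. Estimates on forward and inverse problems

Let $\eta(t)=(T-t)^\theta/\Gamma(1+\theta)$. By Fubini's theorem, $\int_0^TJ^\theta y\,\mathrm dt=\int_0^T\eta y\,\mathrm dt$. Our two time averages are

$$
\Lambda(F)=\Big(\int_0^T\mathcal G(F)\,\mathrm dt,\ \int_0^T\eta\,\mathcal G(F)\,\mathrm dt\Big),
$$

regarded as an element of the Hilbert space $\mathbb X=\dot H^{-2}\times\dot H^{-2}$.

**Proposition 4.1.** *Suppose that (2.1), (2.2) and Assumption 2.1 hold. If $F,F_0\in\dot H^2$ and $\|F\|_2,\|F_0\|_2\le M$, then*

$$
\|\mathcal G(F)-\mathcal G(F_0)\|_{L^2(\mathcal O_T)}\le C_M\|F-F_0\|_{-2},\tag{4.1}
$$

$$
\|\Phi\circ F-\Phi\circ F_0\|_{L^2(\mathcal O)}\le C_M\|\Lambda(F)-\Lambda(F_0)\|_{\mathbb X}^{1/3}.\tag{4.2}
$$

*Proof.* Put $f=\Phi\circ F$, $f_0=\Phi\circ F_0$ and $w=u_f-u_{f_0}\in L^2(0,T;\dot H^2)$. Subtracting the two equations gives

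$$
w+J^\theta A_fw=J^\theta\big((f_0-f)u_{f_0}\big).\tag{4.3}
$$

*Step 1: the forward estimate.* By (3.2), (1.2) and (3.3),

$$
\|w\|_{L^2(\mathcal O_T)}\lesssim\|(f-f_0)u_{f_0}\|_{L^2(0,T;\dot H^{-2})}\lesssim\|f-f_0\|_{-2}.
$$

Moreover $f-f_0=\zeta\,(F-F_0)$, with $\zeta=\int_0^1\Phi'(F_0+s(F-F_0))\,\mathrm ds$. By (1.3), $\|\zeta\|_{H^2}\le C_M$, so (1.2) gives (4.1).

*Step 2: the inverse estimate.* Write $(w_1,w_2)=\Lambda(F)-\Lambda(F_0)$ and $U=\int_0^T\eta u_{f_0}\,\mathrm dt$. By (3.3), $U\gtrsim1$ and $\|U\|_{H^2}\lesssim1$. Integrating (4.3) over $(0,T)$ gives

$$
\rho:=(f_0-f)U=w_1+Aw_2+fw_2.\tag{4.4}
$$

Since $\|Aw_2\|_{-4}=\|w_2\|_{-2}$, estimates (1.2) and (1.3) applied to the right side yield

$$
\|\rho\|_{-4}\lesssim\|w_1\|_{-2}+\|w_2\|_{-2}+\|fw_2\|_{-2}\le C_M\|(w_1,w_2)\|_{\mathbb X}.
$$

Both $f$ and $f_0$ equal $\Phi(0)$ on $\partial\mathcal O$, so $f_0-f\in\dot H^2$. The same two estimates applied to $(f_0-f)U$ yield $\|\rho\|_2\le C_M$. Hölder's inequality for the eigenfunction coefficients now gives

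$$
\|f-f_0\|_0\lesssim\|\rho\|_0\le\|\rho\|_{-4}^{1/3}\|\rho\|_2^{2/3}\le C_M\|(w_1,w_2)\|_{\mathbb X}^{1/3}.\qquad\square
$$

## 5. Proof of theorems

The hypotheses of Theorem 2.3 are in force throughout this section. Recall that $n=N\delta_N^2\to\infty$. Put $k=\lceil n\rceil$, so that $1\le n\le k\le\min(2n,N)$. We begin with the tests.

**Lemma 5.1.** *For every $K>0$ there are $r>0$ and events $\Omega_N$, determined by the data, such that $\mathbb P_{F_0}^N(\Omega_N^c)\le e^{-Kn}$ and*

$$
\mathbb P_F^N(\Omega_N)\le e^{-Kn}\quad\text{whenever}\quad\|\Lambda(F)-\Lambda(F_0)\|_{\mathbb X}>2r\delta_N .
$$

*Proof.* Consider the independent, identically distributed $\mathbb X$-valued variables

$$
X_i=T|\mathcal O|\,Y_i\,\big(\mathrm{ev}_{x_i},\ \eta(t_i)\,\mathrm{ev}_{x_i}\big).
$$

By (3.3), $\mathbb E_F^NY_i^2\lesssim1$. Hence $\mathbb E_F^N\|X_i\|_{\mathbb X}^2\le V$ for some $V>0$ independent of $F$. Pairing with functions in $\dot H^2$ shows that $\mathbb E_F^NX_i=\Lambda(F)$.

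Form $k$ disjoint blocks of observations, each of size $\lfloor N/k\rfloor\ge N/(4n)=1/(4\delta_N^2)$. Let $\overline X_1,\dots,\overline X_k$ be the block means, and take $r=4\sqrt V e^K$. Chebyshev's inequality gives, for every $F$ and $l$,

$$
\mathbb P_F^N\big(\|\overline X_l-\Lambda(F)\|_{\mathbb X}>r\delta_N\big)\le 4V/r^2=\tfrac14e^{-2K}.
$$

The blocks are independent. By a union bound over subsets of blocks, the $\mathbb P_F^N$-probability that at least half of the block means are farther than $r\delta_N$ from $\Lambda(F)$ is at most

$$
2^k\big(\tfrac14e^{-2K}\big)^{k/2}\le e^{-Kn}.
$$

Let $\Omega_N$ be the event that more than half of the block means lie within $r\delta_N$ of $\Lambda(F_0)$. The first claim is the case $F=F_0$ of the last bound. The second follows from that bound and the triangle inequality. $\square$

Next we bound the denominator of (2.4). We use three basic facts about Gaussian measures [Bog98, vdVvZ08].

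**(G1)** For a continuous linear functional $\ell$, one has $\mathbb E\,\ell(F')^2=\sup_{\|\psi\|_{\mathcal H}\le1}\ell(\psi)^2$.

**(G2)** By Fernique's theorem, $\mathbb E\exp(\gamma\|F'\|_2^2)\le2$ for some $\gamma>0$. Hence $\Pi_N(\|F\|_2>M)\le2e^{-\gamma M^2n}$.

**(G3)** By the Cameron–Martin formula, $\Pi_N(F_0+S)\ge e^{-n\|F_0\|_{\mathcal H}^2/2}\,\Pi_N(S)$ for every Borel set $S$ with $S=-S$.

**Lemma 5.2.** *There is $C_0>0$ such that $\int R_N\,\mathrm d\Pi_N\ge e^{-C_0n}$ with $\mathbb P_{F_0}^N$-probability tending to one.*

*Proof.* Put $m=\lfloor\alpha\rfloor$ and $a=(m+2)/d>1$. Since $\delta_N=n^{-(\alpha+1)/d}$ and $m+2>\alpha+1$, we have

$$
n^{-a}=o(\delta_N).\tag{5.1}
$$

*Step 1: prior mass near $F_0$.* For $\psi\in C_c^\infty(\mathcal O)$, integration by parts gives $\|\psi\|_m^2=\langle(-\Delta)^m\psi,\psi\rangle\lesssim\|\psi\|_{H^m}^2$. Hence $H_0^\alpha(\mathcal O)$, and with it $\mathcal H$, embeds continuously in $\dot H^m$. By (G1),

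$$
\mathbb E\langle A^{-1}F',\varphi\rangle^2\lesssim\|A^{-1}\varphi\|_{-m}^2=\langle A^{-m-2}\varphi,\varphi\rangle,\qquad\varphi\in L^2(\mathcal O).
$$

By the min–max principle and Weyl's law, the covariance operator of $A^{-1}F'$ on $L^2(\mathcal O)$ has eigenvalues $\tau_j\le C_1j^{-2a}$. Diagonalizing it shows that $\|F'\|_{-2}^2$ has the law of $\sum_j\tau_j\xi_j^2$, with independent standard normal $\xi_j$.

Consider the two independent events

$$
|\xi_j|\le(j/k)^a\ \text{ for all }j\le k,\qquad\qquad\sum_{j>k}j^{-2a}\xi_j^2\le2k^{1-2a}.
$$

Since $\Pr(|\xi_1|\le s)\ge s/3$ for $0\le s\le1$, the first has probability at least $3^{-k}(k!/k^k)^a\ge(3e^a)^{-k}$. The second has probability at least $1/2$, by Markov's inequality. On their intersection, $\sum_j\tau_j\xi_j^2\le3C_1k^{1-2a}\le3C_1n^{1-2a}$. After rescaling, we obtain a constant $C_2$ such that

$$
\Pi_N\big(\|F\|_{-2}^2\le3C_1n^{-2a}\big)\ge3e^{-C_2n}.
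$$

Choose $M_1$ with $\gamma M_1^2\ge C_2$. By (G2), the symmetric set

$$
S_N=\{F:\|F\|_{-2}^2\le3C_1n^{-2a},\ \|F\|_2\le M_1\}
$$

has prior mass at least $e^{-C_2n}$. By (G3), the set $B_N=F_0+S_N$ satisfies $\Pi_N(B_N)\ge e^{-C_3n}$ for a constant $C_3$.

*Step 2: the likelihood on $B_N$.* Let $w_F=\mathcal G(F)-\mathcal G(F_0)$. By (4.1) and (5.1), $\|w_F\|_{L^2(\mathcal O_T)}=o(\delta_N)$ uniformly over $F\in B_N$. Under $\mathbb P_{F_0}^N$,

$$
\log R_N(F)=\frac1\sigma\sum_{i=1}^NW_i\,w_F(Z_i)-\frac1{2\sigma^2}\sum_{i=1}^Nw_F(Z_i)^2 .
$$

The terms of the first sum are independent and centered. Thus, uniformly over $F\in B_N$,

$$
\mathbb E_{F_0}^N|\log R_N(F)|\lesssim\sqrt N\|w_F\|_{L^2(\mathcal O_T)}+N\|w_F\|_{L^2(\mathcal O_T)}^2=o(n).
$$

Let $\nu$ be $\Pi_N$ conditioned on $B_N$. By Fubini's theorem and Markov's inequality, $\int|\log R_N|\,\mathrm d\nu\le n$ with probability tending to one. On that event, Jensen's inequality gives

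$$
\int R_N\,\mathrm d\Pi_N\ge\Pi_N(B_N)\exp\Big(\int\log R_N\,\mathrm d\nu\Big)\ge e^{-(C_3+1)n}.\qquad\square
$$

*Proof of Theorem 2.3.* Let $K=D+C_0+1$, and take $r$ and $\Omega_N$ from Lemma 5.1. Choose $M\ge\|F_0\|_2$ with $\gamma M^2\ge K$, and set

$$
E_N=\{F:\|F\|_2>M\}\cup\{F:\|\Lambda(F)-\Lambda(F_0)\|_{\mathbb X}>2r\delta_N\}.
$$

By (4.2), every $F\notin E_N$ satisfies $\|\Phi\circ F-f_0\|_0\le L\delta_N^{1/3}$, where $L=C_M(2r)^{1/3}$. It remains to bound the posterior mass of $E_N$. By Fubini's theorem, (G2) and Lemma 5.1,

$$
\mathbb E_{F_0}^N\Big[\mathbf 1_{\Omega_N}\int_{E_N}R_N\,\mathrm d\Pi_N\Big]=\int_{E_N}\mathbb P_F^N(\Omega_N)\,\mathrm d\Pi_N(F)\le3e^{-Kn}.\tag{5.2}
$$

Since $\mathbb P_{F_0}^N(\Omega_N)\to1$, Markov's inequality shows that $\int_{E_N}R_N\,\mathrm d\Pi_N\le e^{-(K-1)n}$ with probability tending to one. By (2.4) and Lemma 5.2,

$$
\Pi_N(E_N\mid Y^{(N)},Z^{(N)})\le e^{-(K-1-C_0)n}=e^{-Dn}
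$$

with probability tending to one. $\square$

*Proof of Theorem 2.4.* Define $\Omega_N$, $M$ and $E_N$ as above, now with $K=2C_0+4$. For $F\notin E_N$, the values of $F$ and $F_0$ lie in a fixed compact interval, on which $\Phi'$ has a positive minimum. Hence $\|F-F_0\|_0\lesssim\delta_N^{1/3}$ outside $E_N$.

By (G2), $\int\|F-F_0\|_0^2\,\mathrm d\Pi_N\lesssim1$. The Cauchy–Schwarz inequality and (5.2) then give

$$
\mathbb E_{F_0}^N\Big[\mathbf 1_{\Omega_N}\int_{E_N}\|F-F_0\|_0\,R_N\,\mathrm d\Pi_N\Big]=\int_{E_N}\|F-F_0\|_0\,\mathbb P_F^N(\Omega_N)\,\mathrm d\Pi_N\lesssim e^{-(C_0+2)n}.
$$

By Markov's inequality and Lemma 5.2, with probability tending to one, $E_N$ contributes at most $e^{-n}=o(\delta_N^{1/3})$ to the posterior expectation of $\|F-F_0\|_0$. Jensen's inequality now bounds $\|\overline F_N-F_0\|_0$. The bound for $\Phi\circ\overline F_N$ follows because $\Phi$ is Lipschitz. $\square$

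## 6. Conclusions

The contraction theorem of Kow and Wang follows from the integrated equation (4.4), a majority vote and an elementary small ball bound. The only information used about the evolution is Lemma 3.1. The statistical argument needs only second moments of the observations, so the solution need not be bounded or continuous. This is why the restriction $\theta>4/5$ and the time regularity of the source can be dropped.

The argument bypasses contraction of $\mathcal G(F)$ at rate $\delta_N$ in $L^2(\mathcal O_T)$, an intermediate step in [KW25], and does not prove it. We have not treated the wavelet priors or the minimax lower bounds of that paper, and we do not claim that the exponent $1/3$ is optimal.
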